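# Discretized Poisson Control with State and Control Bounds Is as Hard as Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Interior point methods for PDE-constrained optimization need solvers that remain fast for whatever barrier terms arise. We determine what such uniformity entails for Poisson control with $Q1$ elements on a uniform mesh of the unit square or cube, with fixed constant bounds on both state and control and any fixed regularization parameter. Only the desired state varies, and it may be large and oscillate on the scale of the mesh. We prove that solving this problem to high accuracy is equivalent, up to logarithmic factors, to solving an arbitrary linear program with nearest-neighbour coupling on a grid of the same dimension. The Newton systems on its central path are likewise equivalent to arbitrary linear systems with such coupling. Hence a solver with worst-case cost $N^a$ on $N$ nodes would, again up to logarithmic factors, solve dense $n\times n$ problems in $n^{2a}$ operations (on the square), or sparse problems with $m$ nonzeros in $m^{3a/2}$ operations (on the cube). We also show that the matching approximation of the Schur complement can leave a fixed proportion of the eigenvalues arbitrarily large.

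**Keywords** Interior point methods · PDE-constrained optimization · Preconditioning · Linear programming · Computational complexity

## 1 Introduction

Our subject is the cost of solving optimal control problems in which both state and control are bounded pointwise. The simplest example is posed on $\Omega=(0,1)^d$, $d\in\{2,3\}$:

$$
\begin{aligned}
\min_{y,u}\quad&\tfrac12\|y-\widehat y\|_{L_2(\Omega)}^2+\tfrac\beta2\|u\|_{L_2(\Omega)}^2\\
\text{s.t.}\quad&-\nabla^2y=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\\
&y_a\le y\le y_b,\qquad u_a\le u\le u_b .
\end{aligned}\tag{1}
$$

Discretization on a mesh with $N$ nodes gives a quadratic program. An interior point method (IPM) reduces it to a sequence of saddle point systems, which contain two diagonal barrier matrices with entries of widely differing sizes. One would like to solve each system with work nearly proportional to $N$.

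Without the bounds, the matching strategy of Pearson and Wathen [17] approximates the Schur complement uniformly in the mesh size and in $\beta$. Pearson and Gondzio [15] extended this strategy to IPMs. They proved a lower eigenvalue bound for arbitrary barrier matrices and observed rapid convergence on many examples, but obtained no general upper bound. Other preconditioners for bound constraints are analysed in [6–8,16,19,22]. We know of none with a nearly linear bound on the work that is uniform over the barrier matrices when both kinds of bounds are present. It is natural to hope for one, since nearly linear algorithms exist for graph Laplacians with arbitrary nonnegative diagonal shifts [23], and for the associated obstacle problems [2].

In this paper we show that such a method would solve far more than (1). Fix $\beta>0$ and the bounds $0\le y\le1$, $-1\le u\le7$, and use $Q1$ elements with a consistent mass matrix on a uniform mesh. The following statements concern the worst case over the desired state. They hold up to factors polynomial in $\log N$ and in the number of digits involved.

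- The discrete problem has the same complexity as a general linear program on a $d$-dimensional grid whose constraints couple only neighbouring cells. The same is true if squares of such local expressions are added to the objective.
- The Newton systems on its central path have the same complexity as general linear systems with this coupling. These include, for instance, grid discretizations of the Helmholtz equation with arbitrary coefficients and wavenumber.
- For $d=2$, a solver with cost $N^a$ gives a solver with cost $n^{2a}$ for dense $n\times n$ problems. For $d=3$, it gives a solver with cost $m^{3a/2}$ for all sparse problems with $m$ nonzeros.

An optimal preconditioner for the planar problem would therefore solve dense linear systems in nearly quadratic time.

The scope of these results should be made clear. The equivalences are unconditional, but they give lower bounds on running time only under assumptions about general linear systems or programs. Our desired states oscillate on the scale of the mesh, and their size is polynomial in $N$ and in the inverse accuracy. The construction also needs a state bound and a control bound to be active at the same nodes. It says nothing against fast solvers for fixed smooth data, or for problems with only one kind of bound.

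The closest earlier results concern other structured problems. Linear programming has been reduced to two-commodity flow [5,9], to three-way transportation [4] and to optimization over the local marginal polytope [20]. General linear systems have been reduced to truss systems [12] and to packing programs [11]. From this literature we take the idea of expressing coefficients through their binary digits. In (1), however, there is no graph, geometry or capacity to choose, because the mesh determines the Hessian and the whole feasible set. Our contribution is to find wires and adders among the faces of this set. They fit together with only a logarithmic loss of space, which is what makes the reductions tight in both directions.

Section 2 describes the problems to be compared. Section 3 shows how an active set can simulate a matrix, and Section 4 proves the equivalences. We turn to preconditioning in Section 5 and conclude in Section 6.

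## 2 Quadratic programming problems on a grid

We count arithmetic operations (including square roots) and comparisons on real numbers. Unmarked norms are maximum norms. The letter $C$ and the notation $O(\cdot)$ refer to constants that depend only on $d$, unless stated otherwise.

### 2.1 Poisson control and its Newton system

Take a uniform mesh of width $h$, and identify its $N=(1/h-1)^d$ interior nodes with the integer points of $\{1,\dots,1/h-1\}^d$. Let $M$ and $K$ be the $Q1$ mass and stiffness matrices. As in [15], the discrete problem is

$$
\begin{aligned}
\min_{\mathbf y,\mathbf u}\quad&\tfrac12\mathbf y^\top M\mathbf y-\mathbf y_d^\top\mathbf y+\tfrac\beta2\mathbf u^\top M\mathbf u\\
\text{s.t.}\quad&K\mathbf y=M\mathbf u,\qquad 0\le\mathbf y\le1,\qquad-1\le\mathbf u\le7 .
\end{aligned}\tag{2}
$$

Every vector $\mathbf y_d$ comes from a desired state, namely the finite element function with coefficients $M^{-1}\mathbf y_d$. The upper bounds are chosen only so that our constructions do not reach them.

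The *central point* with barrier parameter $\mu>0$ is the strictly feasible point for which there is a vector $\boldsymbol\lambda$ with

$$
M\mathbf y-\mathbf y_d+K\boldsymbol\lambda-\frac{\mu}{\mathbf y}+\frac{\mu}{1-\mathbf y}=\mathbf 0,\qquad
\beta M\mathbf u-M\boldsymbol\lambda-\frac{\mu}{1+\mathbf u}+\frac{\mu}{7-\mathbf u}=\mathbf 0 .\tag{3}
$$

Quotients and powers of vectors are taken componentwise. At this point the Newton matrix [15, equation (24)] is

$$
\mathcal A=\begin{bmatrix}M+D_y&0&K\\0&\beta M+D_u&-M\\K&-M&0\end{bmatrix},\tag{4}
$$

where

$$
D_y=\mu\operatorname{diag}\big(\mathbf y^{-2}+(1-\mathbf y)^{-2}\big),\qquad
D_u=\mu\operatorname{diag}\big((1+\mathbf u)^{-2}+(7-\mathbf u)^{-2}\big).
$$

**Lemma 1** *For any $\beta,\mu>0$, every strictly feasible pair $(\mathbf y,\mathbf u)$ is the central point of (2) for some $\mathbf y_d$.*

*Proof* Solve the second equation of (3) for $\boldsymbol\lambda$, and then the first for $\mathbf y_d$. □

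### 2.2 Local problems

Consider an array $\{1,\dots,n\}^d$ of cells, with at most $k$ unknowns and at most $k$ rows attached to each cell. A matrix is *local of width $k$* if its entries lie in $[-1,1]$ and each row involves only unknowns from its own cell and the cells that touch it. A *local program* is a feasible problem

$$
\min_{\mathbf x}\ \mathbf c^\top\mathbf x+\|B\mathbf x\|_2^2\quad\text{s.t.}\quad A\mathbf x\le\mathbf b,\quad\|\mathbf x\|\le1,\tag{5}
$$

with $A$, $B$ local and $\|\mathbf b\|,\|\mathbf c\|\le1$. It is *linear* if $B=0$. An *$\varepsilon$-solution* of (2) or (5) violates no constraint by more than $\varepsilon$, and its objective value is at most $\varepsilon$ above the minimum.

We compare four tasks. In each, an integer $L\ge2$ measures both the accuracy and the range of the data, and we assume that $N\le2^L$ or $nk\le2^L$, as appropriate.

- *Poisson control.* Given $\|\mathbf y_d\|\le2^L$, find a $2^{-L}$-solution of (2).
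- *Local programs.* Find a $2^{-L}$-solution of (5).
- *Newton systems.* Given a central point of (2) at which $\mu$ and all slacks lie in $[2^{-L},2^L]$, and a vector $\mathbf r$, find $\mathbf v$ with $\|\mathcal A\mathbf v-\mathbf r\|\le2^{-L}\|\mathbf r\|$.
- *Local systems.* Given a local matrix $A$ and $\|\mathbf b\|\le1$ such that $A\mathbf x=\mathbf b$ has a solution with $\|\mathbf x\|\le1$, find $\mathbf x$ with $\|A\mathbf x-\mathbf b\|\le2^{-L}$.

After scaling $\mathbf b$, the last task includes all nonsingular local systems, with the condition number entering through its logarithm.

We say that a task *has exponent $a$* if some algorithm performs it in $N^a$ times a polynomial in $L$ operations. For the local tasks we require $n^{da}$ times a polynomial in $k$ and $L$.

## 3 Linear algebra within the active set

At a node where the state is zero, the bound $u\ge-1$ restricts a weighted sum of nearby states. If this bound is also active, those states satisfy a linear equation. We will arrange such equations so that they copy and add numbers. The difficulties are that $M^{-1}K$ is not sparse, and that the bounds remain in force at all other nodes.

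### 3.1 The discrete Laplacian

Set

$$
q=2-\sqrt3,\qquad\rho=q^2=0.07179\ldots,\qquad\mathbf t=6\sqrt3\,q\,h^{-2}\,\mathbf y,
$$

and write the state equation as $\mathbf u=-W\mathbf t$. We call $W\mathbf t$ the *load*. The lower bounds in (2) become $\mathbf t\ge0$ and $W\mathbf t\le1$. Let $e_1,\dots,e_d$ be the coordinate vectors, and extend $\mathbf t$ by zero outside the mesh.

**Lemma 2** *We have $\|W\|\le C$. If $\mathbf t$ vanishes within distance $R$ of the boundary, then at every node $j$*

$$
(W\mathbf t)_j=\sum_{s=1}^d\sum_{|r|\le R}\kappa_{|r|}\,t_{j+re_s}+O\big(q^R\|\mathbf t\|\big),\tag{6}
$$

*where $\kappa_0=-(\sqrt3-1)/(\sqrt3\,q)$ and $\kappa_r=(-q)^{r-1}$ for $r\ge1$.*

*Proof* Let $T=\operatorname{tridiag}(1,4,1)$. The one-dimensional mass and stiffness matrices are $hT/6$ and $(6I-T)/h$. By the tensor product structure, $M^{-1}K$ is the sum over the $d$ directions of the matrix $6h^{-2}(6T^{-1}-I)$ acting along grid lines. Diagonal dominance gives $\|T^{-1}\|\le\frac12$, and so $\|W\|\le C$.

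On the infinite line, the inverse of $T$ has entries $(-q)^{|i-j|}/(2\sqrt3)$. Restricting its $j$-th column to the finite line leaves a residual in the first and last equations only. This residual is at most $q^{R_j}$, where $R_j$ is the distance of $j$ from the boundary, and so the error in the column obeys the same bound. Summing over $R_j\ge R$ and discarding the terms with $|r|>R$ gives (6). □

Thus nodes interact only along grid lines. The weight at distance $2i+1$ is $\rho^i$, and the weights at even distances are negative.

A *segment* is a sequence of nodes $p,\,p+2e_s,\dots,p+2re_s$ with $r\ge2$. If $t_0,\dots,t_r$ are the values of $\mathbf t$ on it, we define its *levels* by

$$
\chi_j=\frac1{1+\rho}\sum_{i=0}^r\rho^{|i-j|}t_i .
$$

The segment contributes $\chi_j+\chi_{j+1}$ to the load at the midpoint of its nodes $j$ and $j+1$. It contributes $(1+\rho)\rho^i\chi_r$ at distance $2i+1$ beyond its last node, and similarly at the other end. Direct substitution gives

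$$
(1-\rho)t_j=(1+\rho^2)\chi_j-\rho(\chi_{j-1}+\chi_{j+1}),\qquad\chi_{-1}=\rho\chi_0,\quad\chi_{r+1}=\rho\chi_r .\tag{7}
$$

Hence $\chi_0,\dots,\chi_r$ may be used in place of $t_0,\dots,t_r$. If consecutive levels sum to one, (7) becomes

$$
(1-\rho)t_j=(1+\rho)^2\chi_j-2\rho\quad(0<j<r),\qquad(1-\rho)t_j=(1+\rho)\chi_j-\rho\quad(j=0,r).\tag{8}
$$

### 3.2 Nets and bars

Let $\ell\ge32$ be a multiple of four, and put $R=\ell/4$. A *site* is a node whose coordinates are multiples of $\ell$ and whose distance from the boundary is at least $\ell$. A *pattern* consists of the following objects.

- A set of *links*, each joining two sites that differ by some $\ell e_s$. The connected components formed by the links are called *nets*. A *tip* is a site whose only link leaves it in the direction $-e_2$.
- A collection of disjoint *bars*. A bar is a list $p_1,\dots,p_f$ of $f\in\{3,4\}$ tips with $p_{i+1}=p_i+\ell e_1$. If $f=4$, all four tips must belong to one net.

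A pattern determines two kinds of segment. A maximal straight run of links, from $p$ to $p'$ in direction $e_s$, gives the *wire segment* from $p-4e_s$ to $p'+4e_s$. A bar gives the *bar segment* from $p_1+5e_2+e_1$ to $p_f+5e_2-e_1$. The nodes $p_i+5e_2$ are the *contacts* of the bar. A bar segment therefore lies across the ends of $f$ parallel wire segments, like the back of a comb.

Let $V$ be the union of all segments. Let $E$ consist of the contacts and the midpoints of consecutive nodes of segments. For $j\in E$ we define the *ideal load* $w_j$ as follows. At a contact, it is the sum of the contributions of the bar segment and the wire segment of the tip. At any other midpoint, it is the contribution of the segment concerned.

**Lemma 3** *Let $\mathbf t$ be supported in $V$. Up to errors $O(q^R\|\mathbf t\|)$, the following hold.*

(i) *At each $j\in E$, the load equals $w_j$.*

(ii) *If $\mathbf t\ge0$ and $j\notin E$, the load is at most the sum of one term from a wire segment and one from a bar segment. Each term is zero, $\rho^i$ times a value of $\mathbf t$, or $(1+\rho)\rho^i$ times a level, where $2i+1$ is the distance to the segment. Both distances equal one only if $j=p+4e_2\pm e_1$ for a tip $p$ of a bar. The terms are then the values of $\mathbf t$ at $p+4e_2$ and $p+5e_2\pm e_1$.*

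*Proof* We take $d=3$; for $d=2$, omit the last coordinate. The nodes of wire segments have parity $(0,0,0)$, and those of bar segments have parity $(1,1,0)$. No grid line therefore contains both kinds. On any grid line, $V$ consists of whole segments and single nodes, at mutual distances of at least $\ell-8>2R$. Each line in (6) thus involves at most one of these.

A node can be at odd distance from wire nodes along only one of its grid lines, and the same holds for bar nodes. Since the weights at even distances are negative, this proves the bound in (ii). If both distances equal one, a wire node and a bar node differ by $\pm e_1\pm e_2$. The wire node then has second coordinate $4$ or $6$ modulo $\ell$. It lies in the column of a tip $p$ of that bar, and so it is $p+4e_2$. The two common neighbours are the contact and the node named in (ii).

A node $j\in E$ has exactly one odd coordinate, so no term at even distance occurs in its load. It remains to exclude unwanted terms at odd distance.

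- A midpoint of a wire segment in direction $e_1$ could receive a term from a bar five rows above it. This would require a link between two tips of the bar, and tips have no such links.
- A midpoint of a wire segment in direction $e_2$ could receive a term from a bar only if it were at the position of a contact. But the wire segment of a tip ends below the contact.
- A midpoint of a wire segment in direction $e_3$ shares no grid line with a bar node.
- A midpoint of a bar segment that is not a contact could receive a term only from a link between two of its tips, which is again excluded.

At a contact, the two terms present are those in the definition of $w_j$. □

We next solve the equations $w_j=1$. Let

$$
\chi_*=\frac{1-\rho}{(1+\rho)(3+\rho)}=0.2819\ldots,\qquad\theta_0=\frac{1-\rho}{(1+\rho)(4+2\rho)}-\chi_*=-0.0729\ldots .
$$

Guided by (8), we define the *signal* at a site $p$ of a net as

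$$
\zeta_p=\frac{(1-\rho)t_p+2\rho}{(1+\rho)^2}-\chi_* .\tag{9}
$$

Let $E'$ be $E$ without the middle contacts of the bars with three tips.

**Lemma 4** *Let $\mathbf t$ be supported in $V$.*

(i) *If $w=1$ on $E'$, the signal is constant on each net, and it equals $\theta_0$ on any net that has a bar with four tips. At the middle contact of a bar with three tips,*

$$
w=1+\zeta_{p_1}+(1+\rho)\zeta_{p_2}+\zeta_{p_3}.\tag{10}
$$

*If instead $|w-1|\le\delta$ on $E'$, the signals at linked sites differ by $O(\ell\delta)$, and both statements about bars hold at the tips with error $O(\ell\delta)$.*

(ii) *Every assignment of signals to the nets, with value $\theta_0$ where (i) requires it, arises from a vector $\mathbf t$ with $w=1$ on $E'$. This vector depends affinely on the signals. If all signals are at most $0.1$ in modulus, then $0.05\le\mathbf t\le0.89$ on $V$, and $-5.8\le W\mathbf t\le0.97$ outside $E$, up to errors $O(q^R)$ in the load.*

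*Proof* (i) Along a wire segment the levels alternate between $\chi$ and $1-\chi$. Its sites and end nodes are an even number of steps apart, so they have the same level. Each site is an interior node of every segment through it. By (8), its level in all these segments is $\chi_*+\zeta_p$. The signal is therefore constant on each net.

Consider a bar whose tips have levels $\chi^1,\dots,\chi^f$. Between contacts $i$ and $i+1$, the bar segment has $\ell/2$ nodes, which is an even number. If the first of these has level $\alpha_i$, the last has level $1-\alpha_i$. The ideal loads at the contacts are

$$
(1+\rho)(\chi^1+\alpha_1),\qquad1-\alpha_{i-1}+\alpha_i+(1+\rho)\chi^i\quad(1<i<f),\qquad(1+\rho)(1-\alpha_{f-1}+\chi^f).
$$

Setting the first and last equal to one gives

$$
\alpha_1=\frac1{1+\rho}-\chi^1,\qquad\alpha_{f-1}=\frac\rho{1+\rho}+\chi^f .\tag{11}
$$

For $f=3$, substitution in the middle load gives (10). For $f=4$, the two remaining equations give $\chi^i=\chi_*+\theta_0$ and $\alpha_2=\frac12$.

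If the equations hold only to within $\delta$, each step along a segment adds an error of at most $\delta$ and does not amplify earlier errors. Each conclusion above uses $O(\ell)$ steps and a bounded number of other equations.

(ii) Assign the levels just found, and define $\mathbf t$ by (7). Segments meet only at sites, where (8) shows that the definitions agree.

If the signals are at most $0.1$ in modulus, the levels at the sites lie in $[0.18,0.39]$. By (11), all levels then lie in $[\frac16,\frac56]$, and the levels of a bar segment next to an inner contact are at most $\frac12$. Formula (7) gives $0.05\le\mathbf t\le0.89$ on $V$. The negative weights in (6) have total modulus at most $3\big(|\kappa_0|+2q/(1-\rho)\big)<6.5$, which gives the lower bound on the load.

Each term in Lemma 3(ii) is at most $0.9\rho^i$. Unless both distances equal one, their sum is at most $0.9(1+\rho)<0.97$. In the exceptional case at an outer contact, (8) and (11) give the sum $(1-2\rho)/(1-\rho)<0.93$. At an inner contact, (7) and (8) bound the two terms by $0.38$ and $0.55$. □

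### 3.3 Simulation of a local matrix

We can now make chosen entries of the load report the residual of a given system. All later reductions rest on this statement.

**Proposition 1** *Let $A$ be local of width $k$, let $\|\mathbf b\|\le1$, and let $P\ge10$ be an integer. In $O(N)$ operations one can construct a mesh with $1/h=O(nk^2P^2)$, sets of nodes $V$ and $E$, a node $\pi_i\in E$ for each row of $A$, a number $\gamma\in[1/(Ck),1]$, and an affine map $X$, with the following properties. Here $E_0=E\setminus\{\pi_i\}_i$, and each component of $X(\mathbf t)$ depends on a single entry of $\mathbf t$, with coefficients of size $O(k)$.*

(a) *For each $\|\mathbf x\|\le1$ there is a vector $\mathbf t=\mathbf t(\mathbf x)$, supported in $V$, such that $X(\mathbf t)=\mathbf x$ and*

$$
0.05\le\mathbf t\le0.89\ \text{ on }V,\qquad-6\le W\mathbf t\le0.98\ \text{ outside }E,
$$

$$
|W\mathbf t-1|\le2^{-P}\ \text{ on }E_0,\qquad\big|(W\mathbf t)_{\pi_i}-1-\gamma(A\mathbf x-\mathbf b)_i\big|\le2^{-P}.
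$$

(b) *If a vector $\mathbf t$ satisfies $|\mathbf t|\le\delta$ outside $V$ and $|W\mathbf t-1|\le\delta$ on $E_0$, then*

$$
\big|(W\mathbf t)_{\pi_i}-1-\gamma\big(AX(\mathbf t)-\mathbf b\big)_i\big|\le CN^2\big(\delta+2^{-P}(1+\|\mathbf t\|)\big).
$$

*Proof* *Elementary relations.* Write $[\xi,\eta,\psi]$ for a bar whose three tips carry the signals $\xi,\eta,\psi$ and whose middle contact belongs to $E_0$. By (10), it imposes $\xi+(1+\rho)\eta+\psi=0$. We use five devices.

- *Zero.* The bar $[\xi,\xi,\xi]$ imposes $\xi=0$.
- *Sum.* The bars $[\xi,\varphi,\eta]$ and $[0,\varphi,\psi]$, with an auxiliary net $\varphi$, impose $\xi+\eta=\psi$. This relation also provides subtraction and, when $\xi=\eta$, halving. Note that $|\varphi|\le|\psi|$.
- *Constant.* A bar with four tips, followed by one halving, produces $\theta=\theta_0/2$.
- *Probe.* A bar with three tips on one net $\xi$, whose middle contact is left out of $E_0$, has ideal load $1+(3+\rho)\xi$ at that contact.
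- *Crossing.* Place nets $\xi,\eta,\xi',\eta'$ to the west, north, east and south of a net $\psi$. Impose $\xi+\eta=\psi$ in the north-west, $\xi'+\eta=\psi$ in the north-east, and $\xi+\eta'=\psi$ in the south-west. Then $\xi'=\xi$ and $\eta'=\eta$. This is the classical crossover for planar circuits; see [14].

Each device is a fixed planar diagram. Since (10) is symmetric in the outer tips, either cyclic order of the wires at a bar is admissible. Each device can therefore be drawn as a pattern on a square of boundedly many sites.

*Arithmetic.* Let $\nu=|\theta|/(3^dk+1)$, and represent $x_j$ by the signal $\nu x_j$. Then $\nu(A\mathbf x-\mathbf b)_i$ is a combination of at most $3^dk$ of these signals and of $\theta$, with coefficients in $[-1,1]$. Truncate the modulus of each coefficient to $0.a_1\ldots a_P$ in binary. Its product with a signal $\xi$ is $\psi_P$, where

$$
\psi_0=0,\qquad\psi_r=\tfrac12(\psi_{r-1}+a_{P+1-r}\,\xi).
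$$

Add or subtract these products, and attach a probe to the result. Let $\pi_i$ be the middle contact of the probe, and put $\gamma=(3+\rho)\nu$.

The truncation changes the ideal load at $\pi_i$ by at most $\frac14 2^{-P}\max\{1,\|\mathbf x\|\}$. If $\|\mathbf x\|\le1$, all signals in these formulae are at most $|\theta|<0.05$ in modulus. All signals inside the devices are then at most $0.1$ in modulus.

*Layout.* Each cell needs $O(k^2P)$ devices. An unknown from a touching cell can be brought in through at most $d$ faces, so each face is crossed by $O(k)$ signals.

Give each cell a square grid of side $O(k^2P)$, with one horizontal track for each signal and one box for each device. Join each track by grid paths to the places where its signal is needed, using a fresh row or column for each straight piece. Different signals then meet only at transversal crossings. Refine the grid by a constant factor, and replace the boxes and crossings by their patterns.

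For $d=2$, the squares are placed side by side. For $d=3$, each layer of cells occupies one plane of sites, and signals pass between adjacent planes along links in direction $e_3$, at sites reserved for this purpose.

Choose $\ell=O(P)$ so that the errors $O(q^R\|\mathbf t\|)$ above are at most $\frac122^{-P}\|\mathbf t\|$. The pattern then fits on a mesh with $1/h=O(nk^2P^2)$. Define $X(\mathbf t)_j=\zeta_p/\nu$, where $p$ is a site on the track of $x_j$ in its own cell.

*Estimates.* Part (a) follows from Lemmas 3(i) and 4, applied to the signals produced by $\mathbf x$.

For (b), first set $\mathbf t$ to zero outside $V$, which changes the loads by $O(\delta)$. By Lemma 3(i), we then have $|w-1|\le\delta'$ on $E_0$, where $\delta'=C(\delta+2^{-P}\|\mathbf t\|)$. By Lemma 4(i), every link and every device satisfies its relation with error $O(\ell\delta')$. Errors add along links and through crossings, so all copies of a signal agree to within $O(N\delta')$.

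The formula for a row has at most $N$ operations. Each intermediate result is used once, with a factor of modulus at most one. The total error is therefore $O(N^2\delta')$. Adding the truncation error, and using $\|X(\mathbf t)\|\le Ck(1+\|\mathbf t\|)$, gives (b). □

## 4 Equivalence with general problems

In this section we take $P=C_1L$ for a large constant $C_1$. The letter $Z$ denotes positive quantities bounded by $(2^LN)^C$, with $C$ independent of $C_1$, and its value may change from line to line. Since $N\le(Cnk^2P^2)^d$, we can choose $C_1$ so that

$$
Z\,2^{-P/2}\le2^{-L}\tag{12}
$$

at each of the finitely many places where this is needed.

### 4.1 The quadratic program

We first remove the squares from (5). Polyhedral approximations of logarithmic size are due to Ben-Tal and Nemirovski [1], and the recursion below is a form of the one used by Yarotsky [25].

**Lemma 5** *Finding a $2^{-L}$-solution of (5) reduces to finding a $2^{-CL}$-solution of a local linear program of width $O(kL)$ on the same array.*

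*Proof* For each row of $B$, let $\xi_0=(B\mathbf x)_i/(3^dk)$, which lies in $[-1,1]$. Introduce unknowns $\alpha_0,\dots,\alpha_{r-1}\in[-1,1]$ in the same cell. Write $\xi_{j+1}=2\alpha_j-1$, and impose $\alpha_j\ge\pm\xi_j$. Put

$$
\phi=\sum_{j<r}4^{-j}\big(\alpha_j-\tfrac14\big).
$$

We have $\alpha_j^2=\frac14\xi_{j+1}^2+\alpha_j-\frac14$. The feasible choice $\alpha_j=|\xi_j|$ therefore gives $\phi\le\xi_0^2$. Conversely, if the constraints hold to within $\delta\le1$, then $\xi_j^2\le\alpha_j^2+C\delta$, and hence $\xi_0^2\le\phi+C(4^{-r}+\delta)$.

Replace each $(B\mathbf x)_i^2$ by $(3^dk)^2\phi$, take $r=O(L)$, and rescale the rows and the objective. □

**Theorem 1** *Let a local program (5), an integer $L$ as in Section 2.2, and $0<\beta\le2^L$ be given. In $O(N)$ operations one can construct a mesh with $1/h=O(nk^2L^4)$ and a vector $\mathbf y_d$ with $\|\mathbf y_d\|\le2^{CL}$, such that every $2^{-CL}$-solution of (2) yields a $2^{-L}$-solution $\mathbf x$ of (5). Each $x_j$ is an affine function of one nodal value of the state.*

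*Proof* By Lemma 5, it suffices to treat $B=0$ with $1/h=O(nk^2L^2)$. Include the inequalities $\pm x_j\le1$ among the rows of $A$, and apply Proposition 1. Set $\Lambda=2^{P/2}$ and

$$
\Pi(\mathbf t)=\sum_{j\notin V}t_j+\sum_{j\in E_0}\big(1-(W\mathbf t)_j\big).
$$

Every term of $\Pi$ is nonnegative on the feasible set of (2). As $\Pi$ and $X$ are affine, we can choose $\mathbf y_d$ so that the objective of (2) is, up to a constant,

$$
J=\tfrac12\mathbf y^\top M\mathbf y+\tfrac\beta2\mathbf u^\top M\mathbf u+\Lambda^2\,\Pi(\mathbf t)+\Lambda\,\mathbf c^\top X(\mathbf t).
$$

Computing $\mathbf y_d$ requires only tridiagonal solves, and $\|\mathbf y_d\|\le Z\Lambda^2$. On the feasible set, the two quadratic terms lie in $[0,Z]$, while $\|\mathbf t\|\le Z$ and $|\mathbf c^\top X(\mathbf t)|\le Z$.

Let $\mathbf x^*$ solve (5). By Proposition 1(a), the vector $(1-2^{-P})\,\mathbf t(\mathbf x^*)$ is feasible for (2). At this vector, $\Pi\le2N2^{-P}$ and $\mathbf c^\top X\le\mathbf c^\top\mathbf x^*+Z2^{-P}$. Hence

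$$
\min J\le\Lambda\,\mathbf c^\top\mathbf x^*+Z .
$$

Suppose that $\mathbf t$ is feasible with $J\le\min J+1$, and let $\mathbf x=X(\mathbf t)$. The last inequality implies

$$
\mathbf c^\top\mathbf x\le\mathbf c^\top\mathbf x^*+Z/\Lambda,\qquad\Pi(\mathbf t)\le Z/\Lambda .
$$

Proposition 1(b) thus applies with $\delta=Z/\Lambda$. Since $(W\mathbf t)_{\pi_i}\le1$, it gives $A\mathbf x\le\mathbf b+Z/\Lambda$.

Finally, take an $\varepsilon$-solution of (2) with $\varepsilon=2^{-2P}$. A small positive constant vector $\mathbf t$ has all slacks at least $1/Z$. Recomputing $\mathbf u$ from $\mathbf y$ and moving slightly towards this vector gives a feasible point within distance $Z\varepsilon$. This changes $J$ by at most $Z\Lambda^2\varepsilon$, and $X(\mathbf t)$ by at most $Z\varepsilon$. The preceding estimates therefore apply, and (12) completes the proof. □

### 4.2 The Newton system

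Near a face of the feasible set, the barrier matrices enforce the equations of that face with very large weights. A single Newton system therefore solves the linear system that the face represents.

**Theorem 2** *Let a local matrix $A$, an integer $L$ as in Section 2.2, $0<\beta\le2^L$ and $2^{-L}\le\mu\le2^L$ be given. In $O(N)$ operations one can construct a mesh with $1/h=O(nk^2L^2)$, and a central point of a problem (2) with parameter $\mu$ and slacks at least $2^{-CL}$, which have the following property.*

*For each $\mathbf b$ such that $A\mathbf x=\mathbf b$ has a solution with $\|\mathbf x\|\le1$, one can form in $O(N)$ operations a vector $\mathbf r$ such that any $\mathbf v$ with $\|\mathcal A\mathbf v-\mathbf r\|\le2^{-CL}\|\mathbf r\|$ yields an $\mathbf x$ with $\|A\mathbf x-\mathbf b\|\le2^{-L}$. Each $x_j$ is a fixed multiple of one entry of $\mathbf v$.*

*Proof* Apply Proposition 1 to $A$ with zero right-hand side. Put $\delta=2^{-P}$ and

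$$
\bar{\mathbf t}=\big(1-(\|W\|+2)\delta\big)\,\mathbf t(\mathbf 0)+\delta\mathbf 1,\tag{13}
$$

where $\|W\|$ may be replaced by any constant upper bound. Then $\bar{\mathbf t}=\delta$ outside $V$, and $\delta\le1-W\bar{\mathbf t}\le C\delta$ on $E$. All other slacks are at least $1/Z$. By Lemma 1, this is a central point.

The entries of $D_y$ outside $V$, and those of $D_u$ on $E$, lie between $\delta^{-2}/Z$ and $Z\delta^{-2}$. The remaining diagonal entries lie between $1/Z$ and $Z$.

Let $\mathbf g$ have the entry $-\gamma b_i$ at $\pi_i$ and zeros elsewhere, and take $\mathbf r=(\mathbf 0,D_u\mathbf g,\mathbf 0)$. The first two blocks of $\mathcal A^{-1}\mathbf r$ minimize

$$
F=\mathbf v_y^\top(M+D_y)\mathbf v_y+\beta\,\mathbf v_u^\top M\mathbf v_u+(\mathbf v_u-\mathbf g)^\top D_u(\mathbf v_u-\mathbf g)
$$

subject to $K\mathbf v_y=M\mathbf v_u$. Write $\boldsymbol\tau=6\sqrt3\,q\,h^{-2}\mathbf v_y$, so that $\mathbf v_u=-W\boldsymbol\tau$.

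Suppose that $A\mathbf x^*=\mathbf b$ with $\|\mathbf x^*\|\le1$. By Proposition 1(a), the vector $\boldsymbol\tau^*=\mathbf t(\mathbf x^*)-\mathbf t(\mathbf 0)$ is bounded by one, is supported in $V$, and satisfies $|W\boldsymbol\tau^*+\mathbf g|\le2\delta$ on $E$. It therefore gives $F\le Z$. The minimizer must do at least as well, and so

$$
\|\boldsymbol\tau\|\le Z,\qquad|\boldsymbol\tau|\le Z\delta\ \text{ outside }V,\qquad|W\boldsymbol\tau+\mathbf g|\le Z\delta\ \text{ on }E .
$$

Apply Proposition 1(b) to $\mathbf t(\mathbf 0)+\boldsymbol\tau$, whose load at $\pi_i$ is within $Z\delta$ of $1+\gamma b_i$. We find that $\mathbf x=X(\mathbf t(\mathbf 0)+\boldsymbol\tau)$ satisfies $\|A\mathbf x-\mathbf b\|\le Z\delta$. Since $X(\mathbf t(\mathbf 0))=\mathbf 0$, each $x_j$ is a fixed multiple of one entry of $\boldsymbol\tau$.

It remains to allow an inexact solve. The eigenvalues of $\Phi=\operatorname{blkdiag}(M+D_y,\beta M+D_u)$ lie in $[1/Z,Z\delta^{-2}]$, and the singular values of $[K\ \ {-M}]$ lie in $[1/Z,Z]$. Block elimination gives $\|\mathcal A\|,\|\mathcal A^{-1}\|\le2^{CL}$, and also $\|\mathbf r\|\le2^{CL}$. A relative residual of $2^{-CL}$, with a larger constant, thus changes $A\mathbf x$ by at most $\delta$. Now use (12). □

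*Remark 1* The vector $\mathbf r$ is also the right-hand side of an actual step of the infeasible IPM in [15]. Indeed, changing $\boldsymbol\lambda$ and $\mathbf y_d$ leaves $\mathcal A$ unaltered, and it changes the first two blocks of that right-hand side arbitrarily.

### 4.3 Complexity

The converse reductions are elementary, and we obtain our main result.

**Theorem 3** *Fix $d\in\{2,3\}$, $\beta>0$ and $a\ge1$, and consider the tasks of Section 2.2.*

(i) *If one of Poisson control, local linear programs and local programs has exponent $a$, then all three do.*

(ii) *Newton systems have exponent $a$ if and only if local systems do.*

*Proof* We may increase $L$ so that $\beta\le2^L$. In Theorems 1 and 2, $N$ is at most $n^d$ times a polynomial in $k$ and $L$. Together with Lemma 5, these theorems give all the implications except the two that follow.

Problem (2) is a local program after scaling by factors $2^{O(L)}$. Here we use $M=G^\top G$, where $G$ is a Kronecker product of bidiagonal Cholesky factors.

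Likewise $\mathcal A$ is, after scaling, a local matrix of width three. As in the proof of Theorem 2, both $\mathcal A$ and its inverse have norm $2^{O(L)}$. Scaling $\mathbf r$ therefore turns a Newton system into a local system, with $L$ replaced by $O(L)$. □

For dense or sparse problems, we use the same normalization and accuracy as for local ones.

**Corollary 1** *Suppose that Newton systems have exponent $a\ge1$ for some fixed $\beta>0$. Then the following bounds hold, up to factors polynomial in $L$.*

(i) *If $d=2$, dense $n\times n$ linear systems can be solved in $n^{2a}$ operations.*

(ii) *If $d=3$, linear systems with $m$ nonzeros, and no zero rows or columns, can be solved in $m^{3a/2}$ operations.*

*If Poisson control has exponent $a$, the same conclusions hold for linear programs.*

*Proof* (i) Give cell $(i,j)$ two unknowns $x_{ij}$ and $s_{ij}$, and the equations

$$
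x_{ij}=x_{i-1,j}\quad(i>1),\qquad s_{ij}=s_{i,j-1}+A_{ij}x_{ij}/n,
$$

where $s_{i0}=0$. Then impose $s_{in}=b_i/n$, or $s_{in}\le b_i/n$ for a linear program. This is a local problem of bounded width.

(ii) We use a three-dimensional layout of the classical kind [10,21]. Let $n=\lceil\sqrt m\,\rceil$. Arrange the nonzeros along a path through an $n\times n$ bottom layer, sorted by columns. Arrange them again in a top layer, sorted by rows. Copy each unknown along its run in the bottom layer, and accumulate each row sum, divided by $m$, along its run in the top layer.

The two layers must be joined according to a permutation of an $n\times n$ array. By König's edge colouring theorem, this permutation is a product of three others, acting within rows, within columns and within rows. Each can be routed through $n$ layers: the item in position $j$ of its line rises to layer $j$, moves along the line to its destination, and rises again. Every cell meets at most three routes. Copying unknowns along these routes gives a local problem of bounded width on an array of side $O(n)$.

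In both cases the new unknowns of an exact solution lie in $[-1,1]$. Residuals are amplified only by a polynomial in the size of the problem, so Theorem 3 applies. □

Part (i) should be compared with direct methods. Since $K$ and $M$ commute, the pairs $(M\boldsymbol\phi,K\boldsymbol\phi)$ parametrize the null space of the state equation. This reduces a Newton system to a sparse positive definite system. For $d=2$, nested dissection [13] solves it in $O(N^{3/2})$ operations, or in $O(N^{\omega/2})$ if matrices of order $n$ can be multiplied in $O(n^\omega)$ operations with $\omega>2$. Any exponent below $\frac32$ gives a subcubic solver for dense systems, and any exponent below $\omega/2$ improves on the cost $n^\omega$.

For $d=3$, an exponent below $\frac43$ gives a subquadratic solver for all sparse systems. To our knowledge no such solver is known, nor is a nearly quadratic one for general dense systems or programs; see [3,11,18] for background.

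## 5 Consequences for preconditioning

The block preconditioners $\mathcal P_1$ and $\mathcal P_2$ of [15] rest on an approximation of the Schur complement

$$
S=K(M+D_y)^{-1}K+M(\beta M+D_u)^{-1}M .
$$

Our results limit what any such approximation can achieve at a given cost.

**Corollary 2** *Fix $\beta>0$, $a_1\ge1$ and $a_2\ge0$. Suppose that for every Newton system of Section 2.2 one can construct a symmetric positive definite $\widehat S$ such that, up to factors polynomial in $L$,*

- *the construction, and each application of $\widehat S^{-1}$, costs at most $N^{a_1}$ operations;*
- *the ratio of the extreme eigenvalues of $\widehat S^{-1}S$ is at most $N^{2a_2}$.*

*Then local systems have exponent $a=a_1+a_2$, and the bounds for linear systems in Corollary 1 hold with this $a$.*

*Proof* The eigenvalues of $\operatorname{diag}(M)^{-1}M$ lie in $[2^{-d},(3/2)^d]$ (see [24]), and hence so do those of $\operatorname{diag}(\Phi)^{-1}\Phi$. A fixed sequence of $O(L)$ Chebyshev steps thus defines a symmetric approximation of $\Phi^{-1}$ with relative error $2^{-CL}$. Use it in place of $\Phi^{-1}$ in the block elimination of (4), and solve the resulting Schur complement system by conjugate gradients preconditioned with $\widehat S$. All matrices involved have condition number $2^{O(L)}$, so the required accuracy is reached after $N^{a_2}$ times a polynomial in $L$ iterations. Now apply Theorem 3. □

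For the matching strategy itself we can give an unconditional statement. The approximation in [15] is

$$
\widehat S_1=(K+\widehat M)(M+D_y)^{-1}(K+\widehat M)^\top,\qquad\widehat M=M\Delta_u^{-1/2}\Delta_y^{1/2},
$$

where $\Delta_y=\operatorname{diag}(M+D_y)$ and $\Delta_u=\operatorname{diag}(\beta M+D_u)$. The experiments in [15] suggest that $\widehat S_1^{-1}S$ rarely has large eigenvalues. In the worst case it has many.

**Proposition 2** *There is a constant $c>0$ such that, for every sufficiently fine mesh and all $\beta,\mu,\Gamma>0$, some problem (2) has a central point with parameter $\mu$ at which $\mathbf v^\top S\mathbf v\ge\Gamma\,\mathbf v^\top\widehat S_1\mathbf v$ on a subspace of dimension at least $cN$. Thus either $\widehat S_1$ is singular, or $\widehat S_1^{-1}S$ has at least $cN$ eigenvalues of size $\Gamma$ or more.*

*Proof* Take $\ell$ to be a large constant. In this proof, let $E$ be the set of all sites, so that $|E|\ge cN$, and let $V=\{p\pm e_1:p\in E\}$. Give $\mathbf t$ a common value $\alpha_p$ at $p\pm e_1$, and set it to zero elsewhere.

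By (6), the map from $(\alpha_p)$ to the loads on $E$ is $2I+O(q^R)$. Hence the submatrix $W_{EV}$ has full row rank, and there are values $\alpha_p=\frac12+O(q^R)$ for which $W\mathbf t=1$ on $E$. All other loads lie in $[-6,0.6]$.

Perturb this vector as in (13), and let $\delta\to0$ on the fixed mesh. By Lemma 1 we obtain central points. The entries of $D_y$ outside $V$ and of $D_u$ on $E$ tend to infinity, while the other entries converge. Thus $S$ converges to a positive semidefinite matrix $S_0$.

If $\mathbf v^\top S_0\mathbf v=0$, then $K\mathbf v$ vanishes on $V$, and $\mathbf z=M\mathbf v$ is supported in $E$. As $K\mathbf v$ is a nonzero multiple of $W^\top\mathbf z$, the rank property gives $\mathbf z=\mathbf 0$. So $S_0$ is positive definite.

On the other hand, $(K+\widehat M)^\top\mathbf v$ vanishes outside $E$ for all $\mathbf v$ in a subspace of dimension at least $|E|$. For such $\mathbf v$,

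$$
\mathbf v^\top\widehat S_1\mathbf v\le2^d\sum_{j\in E}\Big((\Delta_y)_{jj}^{-1/2}(K\mathbf v)_j+(\Delta_u)_{jj}^{-1/2}(M\mathbf v)_j\Big)^2 .
$$

Since $E$ and $V$ are disjoint, both diagonal factors tend to zero. Taking $\delta$ small gives the inequality, and the Courant–Fischer theorem gives the statement about eigenvalues. □

## 6 Concluding remarks

We have shown that $Q1$ Poisson control with the constant bounds in (2) is, in the worst case over the desired state and at high accuracy, as difficult as any local program in the same dimension. Its Newton systems are as difficult as any local linear system. The reason is that nodes at which a state bound and a control bound are both active can carry arbitrary linear relations across the mesh.

Unless general linear algebra can be made much faster, a theory of optimal solvers for these problems must therefore use more than ellipticity, constant bounds and proximity to the central path. Natural further hypotheses are regularity of the data, a barrier parameter tied to the mesh size, or separation of the two active sets. It would be useful to know the weakest such hypothesis that suffices. Our construction also leaves open the case of symmetric control bounds, and the question of whether control of the heat equation is as hard as general local problems on the space–time grid.
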